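\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Convexity Proof of Pareto Optimality\\ for Timely Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequential classifier is judged by its sensitivity, its specificity and the expected cost of its observations. The main theorem of Qiu, Zheng and Zhao states that any targets for sensitivity and cost are met exactly by a Pareto optimal rule of an explicit threshold form. As printed, that statement is false: its convention for ties can put a target out of reach, and spending the whole cost budget can be incompatible with Pareto optimality. We give a short proof of a corrected theorem, assuming only that the first observation has no atoms. The proof uses a telescoping identity and the convexity of the set of attainable performances, and it never differentiates the dual function. It yields the printed conclusion, unchanged, whenever the threshold rule almost surely meets no tie. We show that this condition is also necessary for the conclusion to hold at all targets, so the proof covers every model in which the printed theorem is true. Two counterexamples and a class of Gaussian models illustrate the result.
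\end{abstract}

\noindent\textit{Keywords:} Constrained optimal stopping; Extreme point; Neyman--Pearson classification; Pareto front.

\section{Introduction}\label{sec:intro}

When a patient is monitored over time, each new measurement can improve a diagnosis but also postpones it. \citet{qzz26}, hereafter QZZ, formalize this conflict by minimizing the false positive rate under a lower bound on sensitivity and an upper bound on expected cost; see \citet{qiu24} for a precursor. Their Theorem~2.1 asserts that an explicit rule, obtained by backward recursion from two Lagrange multipliers, solves this problem, meets both bounds with equality and is Pareto optimal. Their learning algorithm is designed to estimate that rule.

One approach to such results goes through the dual function. Multipliers have long been used in constrained stopping \citep{kennedy} and sequential testing \citep{novikov}, and the difficulty is to show that some choice of them reaches the targets. For Markov models with continuously distributed likelihood ratios, \citet{fauss} do so by identifying the derivatives of the optimal value with error probabilities. QZZ likewise name a formula for the dual gradient, their Proposition~3.1, as a key step. (Their proof is in a separate supplement that we have not seen, and we rely on the account in their main text.) On this route one has to differentiate the value of the recursion, produce a dual maximizer and show that the gradient vanishes there.

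A second line of work studies the set of attainable performances. \citet{dww} showed that randomization can be eliminated from sequential procedures with atomless observations, and \citet{feinberg} treat atomless Markov decision processes with several criteria. Compactness and extreme points of randomized stopping times appear in \citet{baxter} and \citet{edgar}. Our Proposition~\ref{prop:K} is a result of this known type, and we prove it directly. The method is the extreme point argument of \citet{lind} for Lyapunov's theorem. Its closest use that we know is by \citet{belo}, who apply it to stopping times with an induction over the dates. We treat all dates at once by means of the familiar splitting of $x\in[0,1]$ into $x\pm x(1-x)$.

In this note we take the second route. Once the attainable set is known to be compact and convex, the multipliers are the slopes of a supporting plane, and each remaining assertion takes a few lines. No dual gradient, dual maximization or continuity assumption is involved. The argument also shows what has to be corrected, since the QZZ theorem is false as printed. Under their hypotheses, equality and Pareto optimality can each be achieved by a rule of the stated form if ties may be broken freely, but not always by the same rule. The full printed conclusion holds at all targets if and only if ties are almost surely not met.

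Section~\ref{sec:rules} sets up the problem and states the results. Section~\ref{sec:proof} contains the whole proof of the theorem. Section~\ref{sec:examples} gives the examples, and Section~\ref{sec:disc} concludes. Two complementary propositions, which the proof does not use, are proved in the Supplement.

\section{Optimal Threshold Rules}\label{sec:rules}

Let $X_1,\dots,X_T$ be real observations, with $T\ge2$, and put $\F_t=\sigma(X_1,\dots,X_t)$. Let $Y\in\{0,1\}$ be the outcome, with $p_1=\Pb(Y=1)\in(0,1)$ and $p_0=1-p_1$. Deciding at time $t$ costs $C_t$, where $0\le C_1<\dots<C_T$ are constants. Relations between random variables, including equality of rules, are understood almost surely.

\subsection{Rules, targets and the constrained problem}

A \emph{rule} is a pair $r=(\tau,\varphi)$ with values in $\{1,\dots,T\}\times\{0,1\}$ such that $\{\tau=t,\varphi=d\}\in\F_t$ for all $t$ and $d$. Rules are therefore nonrandomized. In the score notation of QZZ, $\tau$ is the time of the first nonzero score, and $\varphi$ indicates that this score is positive. The false positive rate, sensitivity and cost of $r$ form the vector
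\[
\Psi(r)=\big(\alpha(r),s(r),c(r)\big)=\big(\E[\varphi\mid Y=0],\ \E[\varphi\mid Y=1],\ \E[C_\tau]\big).
\]
A rule is \emph{Pareto optimal} if no rule dominates it, that is, has $\alpha$ and $c$ no larger and $s$ no smaller, with at least one strict inequality. By a \emph{solution} we mean a rule that solves the problem
\begin{equation}\label{eq:P}
\text{minimize }\alpha(r)\quad\text{subject to}\quad s(r)\ge\beta,\quad c(r)\le\gamma .
\end{equation}

The target $(\beta,\gamma)$ ranges over $D=(0,1)\times(C_1,C_T)$. For costs normalized by $C_1=0$ and $C_T=1$, this is the square $(0,1)^2$ of QZZ. In general, reaching $c(r)=\gamma$ for every $\gamma\in(0,1)$ requires $C_1=0$ and $C_T\ge1$, and then $D$ contains that square.

\subsection{The minimizers of the Lagrangian}

Fix $a,b\ge0$. Up to the constant $b\beta-a\gamma$, the Lagrangian of \eqref{eq:P} is
\[
L_{a,b}(r)=\alpha(r)+a\,c(r)-b\,s(r).
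\]
Following QZZ, put
\[
\mu_t=\E[Y\mid\F_t],\qquad \eta_t=\frac{b\mu_t}{p_1}-\frac{1-\mu_t}{p_0},\qquad \zeta_t=\eta_t^+-aC_t .
\]
Set $\nu_T=-\infty$, since a decision is due at time $T$, and define backwards in time
\[
S_t=\max(\zeta_t,\nu_t)\quad(t\le T),\qquad \nu_t=\E[S_{t+1}\mid\F_t]\quad(t<T).
\]
Thus $S$ is the envelope of $\zeta$ in the sense of \citet{snell}. The scores in Proposition~2.1 of QZZ define the rule $\tilde r_{a,b}=(\tilde\tau,\tilde\varphi)$ given by
\begin{equation}\label{eq:printed}
\tilde\tau=\min\{t:\zeta_t>\nu_t\},\qquad \tilde\varphi=\one(\eta_{\tilde\tau}>0).
\end{equation}
More generally, we call $(\tau,\varphi)$ an \emph{$(a,b)$-threshold rule} if
\begin{equation}\label{eq:thr}
\zeta_t\le\nu_t\ \text{ for } t<\tau,\qquad \zeta_\tau\ge\nu_\tau,\qquad \varphi\,\eta_\tau=\eta_\tau^+ .
\end{equation}
Such a rule acts as \eqref{eq:printed} does except at ties. It may stop or continue when $\zeta_t=\nu_t$, and it may give either label when $\eta_\tau=0$. The following standard description of optimal stopping rules is proved in Section~\ref{sec:identity}.

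\begin{prop}\label{prop:lag}
The minimizers of $L_{a,b}$ are exactly the $(a,b)$-threshold rules.
\end{prop}

We call $(a,b)$ \emph{tie-free} if $\tilde r_{a,b}$ almost surely meets no tie, meaning that $\zeta_t\ne\nu_t$ for $t<\tilde\tau$ and $\eta_{\tilde\tau}\ne0$. This holds exactly when $\tilde r_{a,b}$ is the only $(a,b)$-threshold rule. Indeed, without ties \eqref{eq:thr} leaves no choice. If a tie is met with positive probability, replacing both signs $>$ in \eqref{eq:printed} by $\ge$ gives a different threshold rule.

\subsection{Multipliers and Pareto optimality}

QZZ assume that each $X_t$ has a continuous density, and that each $\mu_t$ is a continuous function of the history and is bounded away from zero. Their theorem claims the following for all $\beta,\gamma\in(0,1)$.
\begin{itemize}
\item[(Q)] For some $a,b\ge0$, the rule $\tilde r_{a,b}$ solves \eqref{eq:P}, has $s=\beta$ and $c=\gamma$, and is Pareto optimal.
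\end{itemize}
Section~\ref{sec:counter} shows that these hypotheses do not imply (Q). The corrected theorem uses only a small part of them.

\begin{thm}\label{thm:main}
Suppose that the law of $X_1$ has no atoms, and let $(\beta,\gamma)\in D$. There exist $a,b\ge0$ such that every solution of \eqref{eq:P} is an $(a,b)$-threshold rule. Moreover,
\begin{enumerate}
\item some solution has $s=\beta$ and $c=\gamma$;
\item some solution is Pareto optimal;
\item if $(a,b)$ is tie-free, then $\tilde r_{a,b}$ is the only solution and \textup{(Q)} holds.
\end{enumerate}
\end{thm}

Parts 1 and 2 are met by a single threshold rule whenever they are met by any single rule. For if one solution has both properties, then all solutions have the same vector $\Psi$, since a solution with a different vector would dominate it.

Call $(a,b)$ a \emph{multiplier pair} for a target if every solution is an $(a,b)$-threshold rule. The next result, proved in Section~S1 of the Supplement, shows that the condition in part~3 loses nothing.

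\begin{prop}\label{prop:nec}
If \textup{(Q)} holds at every target in an open set $U\subseteq D$, then every multiplier pair for a target in $U$ is tie-free.
\end{prop}

Taking $U=(0,1)^2$, we see that part~3 proves the QZZ theorem, with its own convention for ties, in every model for which that theorem is true.

\section{Proving Optimality via the Attainable Set}\label{sec:proof}

We use three textbook facts. A closed, bounded, convex subset of a Hilbert space is weakly compact. If such a set is nonempty, it has an extreme point, by the Krein--Milman theorem \citep[Chapter~3]{rudin}. A finite convex function on a convex subset of $\R^2$ has a subgradient at every interior point \citep[Theorem~23.4]{rock}.

\subsection{A telescoping identity}\label{sec:identity}

\begin{proof}[Proof of Proposition~\ref{prop:lag}]
Let $r=(\tau,\varphi)$ be a rule. Since $\eta_t=\E[bY/p_1-(1-Y)/p_0\mid\F_t]$ and $\{\tau=t,\varphi=1\}\in\F_t$, we have $\E[\varphi\eta_\tau]=b\,s(r)-\alpha(r)$. Since $\{\tau>t\}\in\F_t$,
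\[
\E[S_1-S_\tau]=\E\sum_{t<\tau}(S_t-S_{t+1})=\E\sum_{t<\tau}(S_t-\nu_t).
\]
Together these give
\[
L_{a,b}(r)+\E[S_1]=\E\Big[\sum_{t<\tau}(S_t-\nu_t)+(S_\tau-\zeta_\tau)+(\eta_\tau^+-\varphi\eta_\tau)\Big].
\]
The terms on the right are nonnegative, and they all vanish exactly when \eqref{eq:thr} holds. The rule $\tilde r_{a,b}$ satisfies \eqref{eq:thr}, so the value zero is attained.
\end{proof}

\subsection{Convexity of the attainable set}

\begin{prop}\label{prop:K}
If the law of $X_1$ has no atoms, then $K=\{\Psi(r):r\text{ is a rule}\}\subset\R^3$ is compact and convex.
\end{prop}

\begin{proof}
Encode a rule by $N=2\tau+\varphi-1\in\{1,\dots,2T\}$, and then by $A_k=\one(N\le k)$. This identifies the rules with the $\{0,1\}$-valued members of the closed, bounded, convex set
\[
\mathcal A=\Big\{A\in\prod_{k=1}^{2T}L^2(\F_{\lceil k/2\rceil}):\ 0\le A_1\le\dots\le A_{2T}=1\Big\}.
\]
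The map $\Psi$ extends to the continuous linear map $\Psi(A)=\sum_k\E[(A_k-A_{k-1})w_k]$ on the product space, where $A_0=0$, $w_{2t-1}=(0,0,C_t)$ and $w_{2t}=((1-Y)/p_0,\,Y/p_1,\,C_t)$. As $\mathcal A$ is weakly compact, $\Psi(\mathcal A)$ is compact and convex. It remains to show that each $z\in\Psi(\mathcal A)$ is attained by a rule.

Let $A$ be an extreme point of $\mathcal A\cap\Psi^{-1}(z)$, and put $H_k=A_k(1-A_k)$. Suppose that $\Pb(H\ne0)>0$. Since $X_1$ has no atoms, there are four disjoint intervals $I_j$ with $\Pb(X_1\in I_j,\,H\ne0)>0$. The four vectors $\Psi(\one(X_1\in I_j)H)\in\R^3$ are linearly dependent. Hence some $g=\sum_j\theta_j\one(X_1\in I_j)$ with $\max_j|\theta_j|=1$ satisfies $\Psi(gH)=0$, while $gH$ is not the zero element.

For $|\theta|\le1$, the map $x\mapsto x+\theta x(1-x)$ is nondecreasing on $[0,1]$ and fixes $0$ and $1$. Since $g$ is $\F_1$-measurable, both $A+gH$ and $A-gH$ therefore lie in $\mathcal A\cap\Psi^{-1}(z)$. This contradicts extremality. So $H=0$, and $A$ is a rule.
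\end{proof}

\subsection{From convexity to the theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $(x,y)\in[0,1]\times[C_1,C_T]$, let
\[
v(x,y)=\min\{\alpha:(\alpha,s,c)\in K,\ s\ge x,\ c\le y\}.
\]
The minimum exists because $K$ is compact and the constant rule $(\tau,\varphi)=(1,1)$ is feasible. In particular, \eqref{eq:P} has a solution. The function $v$ is convex because $K$ is, and it is nondecreasing in $x$ and nonincreasing in $y$. At the interior point $(\beta,\gamma)$ it thus has a subgradient $(b,-a)$ with $a,b\ge0$. For every rule $r$,
\[
\alpha(r)\ge v\big(s(r),c(r)\big)\ge v(\beta,\gamma)+b\,(s(r)-\beta)-a\,(c(r)-\gamma),
\]
that is, $L_{a,b}(r)\ge v(\beta,\gamma)+a\gamma-b\beta$. A solution satisfies the reverse inequality, since it is feasible and has $\alpha=v(\beta,\gamma)$. Hence every solution minimizes $L_{a,b}$, and is an $(a,b)$-threshold rule by Proposition~\ref{prop:lag}.

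\emph{Part 1.} Let $r=(\tau,\varphi)$ be a solution. The four rules $(\tau,\varphi)$, $(T,\varphi)$, $(\tau,0)$ and $(T,0)$ all have $\alpha\le v(\beta,\gamma)$. Their pairs $(s,c)$ are the corners of the rectangle $[0,s(r)]\times[c(r),C_T]$, which contains $(\beta,\gamma)$. By convexity of $K$, some rule has $s=\beta$, $c=\gamma$ and $\alpha\le v(\beta,\gamma)$. This rule is a solution.

\emph{Part 2.} By compactness of $K$, some solution minimizes $c-s$ among all solutions. A rule dominating it would be a solution with smaller $c-s$, so it is Pareto optimal.

\emph{Part 3.} If $(a,b)$ is tie-free, the only $(a,b)$-threshold rule is $\tilde r_{a,b}$. Every solution then equals $\tilde r_{a,b}$, including those of parts 1 and 2. This is (Q).
\end{proof}

The first paragraph of the proof also gives $\min_r L_{a,b}(r)+b\beta-a\gamma=v(\beta,\gamma)$. So the dual optimum is attained and there is no duality gap, as QZZ state.

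\section{Examples}\label{sec:examples}

We first show that neither correction in Theorem~\ref{thm:main} can be dropped. We then describe models in which no correction is needed.

\subsection{Two counterexamples to the printed statement}\label{sec:counter}

In both examples $T=2$, $C_1=0$, $C_2=1$, and $X_1,X_2$ are independent standard normal variables. Both satisfy the hypotheses of QZZ.

\subsubsection{Ties must be broken freely}
Let $Y$ be independent of $(X_1,X_2)$, so that $\mu_t=p_1$. For any $a$ and $b$, the quantities $\eta_t$, $\zeta_t$ and $\nu_t$ are constants. Thus $\tilde r_{a,b}$ has sensitivity $0$ or $1$, and (Q) fails at every target. The dual function here is $b\beta-a\gamma-(b-1)^+$. It has no derivative in $b$ at its maximizer $(a,b)=(0,1)$, so the gradient formula fails as well.

\subsubsection{Equality can exclude Pareto optimality}
Let $U_t=\Phi(X_t)$, where $\Phi$ is the standard normal distribution function, and let
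\[
\mu_2=\frac{1+4U_1+U_2}{7},\qquad\text{so that}\qquad \mu_1=\frac{3/2+4U_1}{7},\qquad p_1=\frac12 .
\]
These risks are smooth, have atomless laws and lie in $[1/7,6/7]$. For any rule, $s-\alpha=\E[(4\mu_2-2)\varphi]$, and this is largest for $\varphi_0=\one(4U_1+U_2>5/2)$. The label $\varphi_0$ is already determined at time $1$ unless $3/8<U_1<5/8$. It is therefore produced by a rule $r_0$ of cost $1/4$.

Take $\beta=s(r_0)$, which lies in $(0,1)$ because $\Pb(\varphi_0=1)=1/2$ and $\mu_2>0$, and take any $\gamma\in(1/4,1)$. A rule with $s=\beta$ has $\alpha\ge\alpha(r_0)$. If it also has $c=\gamma$, it is dominated by $r_0$. So no rule of any form meets both constraints with equality and is Pareto optimal.

\subsection{Gaussian observations with a linear index}

The simulations of QZZ use Gaussian series whose outcome probability depends on a linear combination of the observations. For nondegenerate models of this kind the printed conclusion is correct.

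\begin{prop}\label{prop:gauss}
Let $(X_1,\dots,X_T)$ be a Gaussian vector and $V$ a linear combination of its coordinates. Put $V_0=\E[V]$ and $V_t=\E[V\mid\F_t]$, and suppose that each increment $V_t-V_{t-1}$ has positive variance. Let $\mu_T=h(V)$, where $h:\R\to[0,1]$ is Borel and each of its level sets has Lebesgue measure zero. Then \textup{(Q)} holds at every target in $D$.
\end{prop}

The proof, in Section~S2 of the Supplement, verifies the condition in part~3 of Theorem~\ref{thm:main}. The link $h$ need not be monotone. Probit and logistic links are included, although they are not bounded away from zero.

\section{Discussion}\label{sec:disc}

The optimality theory for this problem follows from two facts: the minimizers of the Lagrangian are the threshold rules, and the attainable performances form a compact convex set. Continuity and positivity of the risks play no role. The distribution of the data enters once, when $X_1$ is used to split an event into four parts.

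Two limitations remain. First, when ties have positive probability, the proof shows that they can be broken without randomization but gives no formula for doing so. Second, all results concern the population problem, and they say nothing about the convergence or sampling error of the neural estimator of QZZ.

\section*{Supplement: Proofs of the Complementary Results}

\subsection*{S1\quad Proof of Proposition~\ref{prop:nec}}

Let $(a,b)$ be a multiplier pair for $(\beta,\gamma)\in U$. By (Q) there is a solution $r_0=(\tau_0,\varphi_0)$ with $s=\beta$ and $c=\gamma$, and it is an $(a,b)$-threshold rule. Let $r_1=(\tau_1,\varphi_1)$ be any $(a,b)$-threshold rule. It suffices to show that $r_1=r_0$.

Choose $\varepsilon\in(0,1)$ so small that
\[
(\bar\alpha,\bar s,\bar c)=(1-\varepsilon)\Psi(r_0)+\varepsilon\Psi(r_1)
\]
has $(\bar s,\bar c)\in U$. By (Q), some rule $r'=(\tau',\varphi')=\tilde r_{a',b'}$ has sensitivity $\bar s$ and cost $\bar c$. Since $r_0$ and $r_1$ minimize $L_{a,b}$, we have $\alpha(r')\ge\bar\alpha$. Consequently
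\[
L_{a',b'}(r')\ge(1-\varepsilon)L_{a',b'}(r_0)+\varepsilon L_{a',b'}(r_1).
\]
But $r'$ minimizes $L_{a',b'}$. So equality holds, $\alpha(r')=\bar\alpha$, and $r_0$ and $r_1$ are also $(a',b')$-threshold rules.

Comparing \eqref{eq:thr} with \eqref{eq:printed} gives $\tau_0,\tau_1\le\tau'$. As $c(r')=\bar c$ and the costs increase strictly, $\tau_0=\tau_1=\tau'$. The same comparison now gives $\varphi_0,\varphi_1\ge\varphi'$. Every rule satisfies $\E[\varphi]=p_0\alpha+p_1s$, so $\E[\varphi']=(1-\varepsilon)\E[\varphi_0]+\varepsilon\E[\varphi_1]$. Hence $\varphi_0=\varphi_1=\varphi'$. \qed

\subsection*{S2\quad Proof of Proposition~\ref{prop:gauss}}

For $1\le t<T$, a bounded Borel function $u$ and a constant $k$, we claim that
\begin{equation}\label{eq:complete}
\Pb\big(\E[u(V_{t+1})\mid\F_t]=k\big)>0\quad\Longrightarrow\quad u(V_{t+1})=k\ \text{ almost surely}. \tag{S.1}
\end{equation}
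Indeed, $V_{t+1}-V_t$ is independent of $\F_t$ and has a centered normal density $\phi$, so the conditional expectation is $(u*\phi)(V_t)$. The function $u*\phi$ is real analytic and $V_t$ has a density, so $u*\phi\equiv k$. Completeness of the normal location family then gives $u=k$ almost everywhere.

The law of $X_1$ has no atoms because $V_1$ is nondegenerate. Let $(a,b)$ be a multiplier pair from Theorem~\ref{thm:main}. By backward induction, $\eta_t$ and $S_t$ are bounded Borel functions of $V_t$. The assumption on $h$ makes the law of $\eta_T$ atomless. By \eqref{eq:complete} and the martingale property, the same is true of every $\eta_t$. In particular, $\eta_t\ne0$ almost surely.

Suppose that $\Pb(\zeta_t=\nu_t)>0$ for some $t<T$, and put $k=-aC_t$. Then $\Pb(\nu_t-d\eta_t=k)>0$ for some constant $d\in\{0,1\}$. Let $Z_j=S_j-d\eta_j$, so that
\[
Z_j=\max\big(\zeta_j-d\eta_j,\ \E[Z_{j+1}\mid\F_j]\big)\quad(j<T),\qquad Z_T=\zeta_T-d\eta_T .
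\]
Since $\E[Z_{t+1}\mid\F_t]=\nu_t-d\eta_t$, \eqref{eq:complete} gives $Z_{t+1}=k$ almost surely.

If $a>0$ and $j>t$, the event $\zeta_j-d\eta_j=k$ forces $|\eta_j|=a(C_j-C_t)$, so it is null. Thus, for $t<j<T$, the identity $Z_j=k$ implies $\E[Z_{j+1}\mid\F_j]=k$, and then $Z_{j+1}=k$ by \eqref{eq:complete}. We arrive at $\zeta_T-d\eta_T=k$ almost surely, although this event is null.

If $a=0$, then $k=0$ and $Z$ is a nonnegative supermartingale, so $Z_T=\eta_T^+-d\eta_T=0$. Hence $\eta_T$ is almost surely positive or almost surely negative, and every $\eta_j$ has the same sign. All $(a,b)$-threshold rules then have sensitivity $0$ or $1$, contrary to part~1 of Theorem~\ref{thm:main}.

Both cases are impossible. So $(a,b)$ is tie-free, and part~3 of Theorem~\ref{thm:main} gives (Q). \qed

\end{document}
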